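# Two-point splits approximate the lower envelope of a monomial on cones with bounded ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belotti determined the lower envelope of a bounded monomial on a two-variable cone in dimension two, and Yang and Zhang showed that it is flat in higher dimensions. Branching on ratios, however, produces intersections of many such cones, which can have exponentially many extreme rays. For every intersection on which all ratios are bounded, and for all positive exponents, we construct a linear relaxation of size polynomial in the input and $1/\varepsilon$. We measure error logarithmically, after normalizing the monomial to degree one. Up to an additive $\varepsilon$, the error of the relaxation at every point is $O((1+\Delta)\log^2 n\log\kappa)$ times that of the exact envelope. Here $n$ is the number of variables, $\Delta$ is the largest logarithmic width of a ratio, and $\kappa$ is the degree divided by the smallest exponent. For the largest error over the cone, the factor is $O(\log^2n)$ regardless of $\Delta$ and $\kappa$, and this order is sharp for the relaxation. Under the Small-Set Expansion Hypothesis, a constant pointwise factor is NP-hard to achieve. Under the Exponential Time Hypothesis, no polynomial-time construction achieves a polylogarithmic pointwise factor independent of $\Delta$.

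**Keywords:** Convex envelope; Monomial; Ratio cone; Extended formulation; Metric embedding; Global optimization

**AMS Classification 2020:** 90C26; 90C05; 52A41; 68W25

## 1. Introduction

Let $n\ge2$, $N=\{1,\dots,n\}$, $a\in\mathbb R^n_{++}$, and

$$f(x)=\prod_{i\in N}x_i^{a_i},\qquad \beta=\sum_{i\in N} a_i,\qquad \alpha=a/\beta,\qquad F=f^{1/\beta}. \tag{1}$$

Belotti [1] proposed convexifying $f$ under value bounds $\ell\le f\le u$ and bounds on one ratio $x_j/x_i$, with a view to branching on ratios. He found the upper envelope for all $n$ and the lower envelope for $n=2$. Yang and Zhang [2] proved that the lower envelope is the constant $\ell$ when $n\ge3$. They noted that several simultaneous ratio constraints can block their argument.

A branching algorithm must handle that remaining case. If the constrained pairs form a disconnected graph on $N$, every feasible point is a sum of feasible points at which $f$ vanishes, and the lower side carries no information. If the graph is connected, every ratio is bounded and the domain is a *ratio cone*

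$$W=\{x\in\mathbb R^n_+ : x_j\le q_{ij}x_i\ \text{ for all } i,j\in N\}\ne\{0\},\qquad 0<q_{ij}<\infty. \tag{2}$$

We take each $q_{ij}$ to be the tightest implied bound, which a shortest-path computation provides. Put

$$w_{ij}=\log(q_{ij}q_{ji}),\qquad \Delta=\max_{i,j}w_{ij},\qquad \kappa=1/\min_i\alpha_i. \tag{3}$$

Thus $w_{ij}$ is the width of the range of $\log(x_j/x_i)$. For integer exponents, $n\le\kappa\le\beta$.

Let $g$ be the convex envelope of $F$ on $W$. It determines the lower envelope of the bounded monomial for every degree and all value bounds (Lemma 2.1). Its error at $x\in W\setminus\{0\}$ is

$$G(x)=\log\big(F(x)/g(x)\big). \tag{4}$$

No convex underestimator has smaller error. The standard description of $g$, however, uses all extreme rays of $W$ [3]. We ask how close to $G$ a formulation of polynomial size can come.

**Theorem 1.1 (Pointwise approximation on every ratio cone).** *There is an absolute constant $C$ with the following property. For every ratio cone $W$, every $a\in\mathbb R^n_{++}$ and every $\varepsilon\in(0,1/2]$, the linear program* (11)–(13) *below defines a convex function $g_\varepsilon\le g$ whose error $G_\varepsilon=\log(F/g_\varepsilon)$ satisfies*

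$$G_\varepsilon(x)\le K\,G(x)+\varepsilon\quad\text{for all }x\in W\setminus\{0\},\qquad K=C(1+\Delta)\log^2 n\,\log\min\Big\{\kappa,\frac{1+\Delta}{\varepsilon}\Big\}. \tag{5}$$

*The program has $O(n^2(1+\Delta/\sqrt\varepsilon))$ copies of the inequalities of $W$ and at most that order of further constraints.*

For example, $K=O(\log^3n)$ for $x_1\cdots x_n$ when every ratio varies by at most a constant factor. Nothing is assumed about which pairs are constrained, beyond connectedness, or about the position of $x$.

For the largest error there is a sharper statement, with no dependence on $\Delta$ or $\kappa$. Define

$$\omega(t)=\min\{|t|,t^2\},\qquad M=\sum_{i,j}\alpha_i\alpha_j\,\omega(w_{ij}). \tag{6}$$

**Theorem 1.2 (Pairwise widths determine the largest error).** *There is an absolute constant $C$ such that, for every ratio cone, every $a\in\mathbb R^n_{++}$ and every $\varepsilon\in(0,1/2]$,*

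$$\frac{M}{C\log^2n}\le\sup G\le\sup G_\varepsilon\le M+\varepsilon. \tag{7}$$

*The order $\log^2n$ cannot be lowered, either in the comparison of $\sup G$ with $M$ or in its comparison with $\sup G_\varepsilon$.*

Theorem 3.4 adds conditional lower bounds for all polynomial-time linear formulations. They show that the pointwise factor cannot be constant, even for bounded $\Delta$, and that the dependence on $\Delta$ cannot be dropped from (5).

The relaxation uses only splits of $x$ into two points of $W$. In [2], two points suffice to attain the envelope. Here they generally do not, and each pair of variables has its own best split. We bound those splits by shortest paths in a family of directed metrics, one for each size of the smaller summand. Region growing then finds, in each metric, one split that serves an average pair nearly as well. Finally we combine the splits from all sizes into a single decomposition of $x$.

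Exact envelopes of products are known on several structured domains, mostly boxes [4–6]. Comparing a relaxation with the exact hull through the ratio of their gaps follows Luedtke, Namazifar and Linderoth [7]. Boland et al. [8] found the order $\sqrt n$ for McCormick relaxations of bilinear functions, and Adams, Gupte and Xu [9] studied worst-case errors for monomials. To our knowledge, no comparable guarantee was known on general ratio cones.

Several ingredients are classical. Logarithmic relaxations of products are analyzed in [10], and our split variables are those of disjunctive programming [11]. Lemma 2.4 adapts the directed region growing of Leighton and Rao [12]. Its undirected counterpart belongs to the theory of average distortion [13] and of the spread constant [14]. Contracting short edges to limit the number of active scales, and using expanders as extremal examples, are standard in metric embedding [15,16].

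Section 2 constructs the relaxation and develops the estimates. Section 3 proves the two theorems, transfers the result to the bounded monomial, and gives the lower bounds. Section 4 discusses consequences and limitations.

## 2. Methods

### 2.1. Notation and convexity preliminaries

Nonzero points of $W$ have positive coordinates, and $W$ is closed under coordinatewise minimum and maximum. Since $F$ is concave and homogeneous of degree one,

$$g(x)=\min\Big\{\sum_kF(y^k): x=\sum_ky^k,\ y^k\in W\Big\}. \tag{8}$$

The minimum is attained with summands on extreme rays.

Fix $0\le\ell<u<\infty$, and put $T=\{x\in W:\ell\le f(x)\le u\}$, $\underline v=\ell^{1/\beta}$ and $\bar v=u^{1/\beta}$. For $\beta\ge1$, let $\psi(v)=\max\{\ell,v^\beta\}$. For $\beta<1$, let $\psi$ be the maximum of $\ell$ and the affine function through $(\underline v,\ell)$ and $(\bar v,u)$. In both cases $\psi$ is convex and nondecreasing on $\mathbb R_+$.

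**Lemma 2.1 (Reduction to degree one).** *The convex hull of the epigraph of $f$ over $T$ is*

$$\{(x,z): x\in W,\ F(x)\ge\underline v,\ g(x)\le\bar v,\ z\ge\psi(g(x))\}.$$

*Proof.* This set is convex. It contains the epigraph because $g\le F$ and $\psi(F)\le f$ on $T$.

Conversely, let $(x,z)$ belong to it. The case $x=0$ is immediate, so assume $x\ne0$ and put $v=\max\{\underline v,g(x)\}$. Then $g(x)\le v\le\min\{F(x),\bar v\}$. Take an optimal decomposition (8) with $m$ nonzero summands, and move each summand linearly to $x/m$. The sum of their $F$-values moves continuously from $g(x)$ to $F(x)$, so at some moment it equals $v$. Rescaling the summands at that moment writes $x$ as a convex combination of points $y\in W$ with $F(y)=v$.

For $\beta\ge1$, each $(y,\psi(v))$ lies on the graph over $T$. For $\beta<1$, it is a convex combination of the graph points over $(\underline v/v)y$ and $(\bar v/v)y$. Since $\psi(v)=\psi(g(x))\le z$, the claim follows. □

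A *directed metric* on $N$ is an array $D\ge0$ with $D_{ii}=0$ and $D_{ik}\le D_{ij}+D_{jk}$. A vector $\varphi$ is *$D$-Lipschitz* if $\varphi_j-\varphi_i\le D_{ij}$ for all $i,j$. Weights $\alpha(A)$ of sets, means $\bar\varphi$ and variances refer to the probability vector $\alpha$. We write $L=\lceil\log_2(4n)\rceil\ge3$.

### 2.2. The split relaxation

For $x\in W$ and $\tau>0$, define

$$H_{ri}(\tau;x)=\max\{y_i-\tau y_r: y\in W,\ x-y\in W\}. \tag{9}$$

This function is concave and homogeneous in $x$, and it is at least $(x_i-\tau x_r)_+$. It is convex in $\tau$, with slopes in $[-x_r,0]$. It equals $x_i-\tau x_r$ for $\tau\le1/q_{ir}$ and vanishes for $\tau\ge q_{ri}$.

Choose $0<\tau_-\le1/q_{ir}$ and $\tau_+\ge q_{ri}$, and set

$$h_{ri}(x)=x_r\log\tau_-+\frac{x_i-\tau_-x_r}{\tau_-}-\int_{\tau_-}^{\tau_+}H_{ri}(\tau;x)\,\frac{d\tau}{\tau^2}. \tag{10}$$

With $(x_i-\tau x_r)_+$ in place of $H_{ri}$, the right side equals $x_r\log(x_i/x_r)$. Hence $h_{ri}$ is a convex underestimator of that function and does not depend on the choice of $\tau_\pm$. Also $h_{rr}=0$. Define

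$$\hat g(x)=\max_{r\in N}\ x_r\exp\Big(\sum_i\alpha_ih_{ri}(x)/x_r\Big),\qquad \hat g(0)=0,\qquad \hat G=\log(F/\hat g).$$

The perspective of the exponential is convex and nondecreasing in its numerator. Thus $\hat g$ is convex and at most $F$, so $\hat g\le g$ and $G\le\hat G$.

To obtain a linear program, put $\eta=1/\lceil2/\sqrt\varepsilon\rceil$ and $\rho=1+\eta$. For $r\ne i$, choose integers $t^-=t^-_{ri}<t^+=t^+_{ri}$ such that $\tau_\pm=\rho^{t^\pm}$ are admissible in (10) and $t^+-t^-=O(1+\Delta/\eta)$. For $x\in W$, let $g_\varepsilon(x)$ be the least $z$ for which the following system is feasible:

$$y^{rit}\in W,\qquad x-y^{rit}\in W\qquad(r\ne i,\ \ t^-<t<t^+), \tag{11}$$

$$k_{ri}=t^-x_r+\frac{\rho^{-t^-}x_i-x_r}{\eta}-\sum_{t^-<t<t^+}\big(\rho^{-t}y^{rit}_i-y^{rit}_r\big)\qquad(r\ne i), \tag{12}$$

$$(1+\eta^2)z\ge\rho^t\Big(x_r+\eta\Big(\sum_{i\ne r}\alpha_ik_{ri}-tx_r\Big)\Big). \tag{13}$$

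All indices $t$ are integers. Constraint (13) is imposed for every $r$ and every $t$ with $\sum_{i\ne r}\alpha_it^-_{ri}-1\le t\le\sum_{i\ne r}\alpha_it^+_{ri}$. The size is as stated in Theorem 1.1. For rational data, $\Delta$ is at most a constant times the input length, so the program can be written down in time polynomial in that length and $1/\varepsilon$.

**Lemma 2.2 (Discretization).** *The function $g_\varepsilon$ is convex, and $\hat G\le G_\varepsilon\le\hat G+\varepsilon/2$.*

*Proof.* Convexity holds because the system is linear in all variables, including $x$. At an optimum we may take each $y^{rit}$ to be a maximizer in (9) for $\tau=\rho^t$. Direct integration then shows that $k_{ri}\log\rho$ is the right side of (10) with $H_{ri}(\cdot;x)$ replaced by its linear interpolant at the nodes $\rho^t$.

Suppose the slope of $H_{ri}$ increases by $\sigma$ on $[\tau,\rho\tau]$. On that interval the interpolant exceeds $H_{ri}$ by an amount between $0$ and $\eta\tau\sigma/4$, which adds at most $\eta^2\sigma/4$ to the integral. The slope increases total at most $x_r$. Therefore

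$$h_{ri}-\eta^2x_r/4\le k_{ri}\log\rho\le h_{ri}.$$

In particular $k_{ri}\le t^+x_r$. The interpolant is at most $x_i-\tau_-x_r$, which gives $k_{ri}\ge t^-x_r$.

Put $v=\sum_{i\ne r}\alpha_ik_{ri}/x_r$. The index $t=\lfloor v\rfloor$ occurs in (13), so the maximum of $\rho^t(1+\eta(v-t))$ is the linear interpolant of $\rho^v$ at the integers. It lies between $\rho^v$ and $(1+\eta^2)\rho^v$, because

$$0\le\log(1+\eta\theta)-\theta\log(1+\eta)\le\eta^2/2\le\log(1+\eta^2)\qquad(0\le\theta\le1).$$

Thus $e^{-5\eta^2/4}\hat g\le g_\varepsilon\le\hat g$, and $5\eta^2/4\le\varepsilon/2$. □

### 2.3. A shortest-path bound on the splits

Fix $x\in W\setminus\{0\}$. Its logarithmic slacks $d_{ij}=\log(q_{ij}x_i/x_j)$ form a directed metric with $d_{ij}+d_{ji}=w_{ij}$. Rescaling coordinates preserves $d$, $G$ and $\hat G$. We may therefore assume

$$x=\mathbf 1,\qquad W=\{y\ge0:y_j\le e^{d_{ij}}y_i\ \text{ for all } i,j\}. \tag{14}$$

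A *scale* is a number $p\in\{1,\frac12,\frac14,\dots\}$. Let $D^p$ be the shortest-path directed metric for the arc lengths

$$\lambda^p_{ij}=\min\{1,\ d_{ij},\ d_{ji}/p\}, \tag{15}$$

and put

$$S_p=p\sum_{i,j}\alpha_i\alpha_j(D^p_{ij})^2,\qquad S=\sum_pS_p. \tag{16}$$

Since $D^p\le1$, we have $S_p\le p$. The terms $d_{ij}$ and $d_{ji}/p$ in (15) express that a summand of size $p$ and its complement must both lie in $W$.

**Lemma 2.3 (Upper bounds).** *We have $\hat G(x)\le4(1+\Delta)S$ and $\hat G(x)\le M$.*

*Proof.* Write $H_{ij}(\tau)=H_{ij}(\tau;\mathbf 1)$ and $J_{ij}=\int_0^{d_{ij}}H_{ij}(e^s)\,ds$. Exchanging $y$ and $\mathbf 1-y$ in (9) gives $H_{ri}(\tau)-(1-\tau)=\tau H_{ir}(1/\tau)$. Splitting the next integral at $\tau=1$ therefore yields

$$-h_{ri}(\mathbf 1)=\int_{e^{-d_{ir}}}^{e^{d_{ri}}}\big(H_{ri}(\tau)-(1-\tau)_+\big)\frac{d\tau}{\tau^2}\le J_{ir}+J_{ri}.$$

A minimum over $r$ is at most the $\alpha$-average, so

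$$\hat G(x)\le\sum_{i,j}\alpha_i\alpha_j(J_{ij}+J_{ji}). \tag{17}$$

Let $y$ and $\mathbf 1-y$ belong to $W$, let $p$ be a scale, and put $\tilde y=\min\{y,p\mathbf 1\}$. Both $\tilde y$ and $\mathbf 1-\tilde y=\max\{\mathbf 1-y,(1-p)\mathbf 1\}$ belong to $W$. Hence

$$\tilde y_j-\tilde y_i\le\tilde y_j(1-e^{-d_{ij}})\le pd_{ij},\qquad \tilde y_j-\tilde y_i\le(1-\tilde y_i)(1-e^{-d_{ji}})\le d_{ji}.$$

The difference is also at most $p$. Summing along a shortest path gives

$$\tilde y_j-\tilde y_i\le pD^p_{ij}. \tag{18}$$

With $p=1$, this shows that $H_{ij}(e^s)\le\min\{1,w_{ij}\}$ for $s\ge0$. Thus $J_{ij}+J_{ji}\le\omega(w_{ij})$, and (17) gives $\hat G(x)\le M$.

Now suppose $0<s\le\Delta$ and $H_{ij}(e^s)>0$. Take a maximizer $y$ and the scale $p$ with $p/2<y_j\le p$. Since $y_i<e^{-s}y_j$, inequality (18) gives both $H_{ij}(e^s)\le y_j-y_i\le pD^p_{ij}$ and

$$pD^p_{ij}\ge y_j-y_i>\frac p2(1-e^{-s})\ge\frac{ps}{2(1+\Delta)}.$$

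Consequently $H_{ij}(e^s)$ is at most the sum of $pD^p_{ij}$ over the scales with $s<2(1+\Delta)D^p_{ij}$. Integrating gives $J_{ij}\le2(1+\Delta)\sum_pp(D^p_{ij})^2$. Substitute this in (17). □

### 2.4. Lipschitz vectors with large spread

**Lemma 2.4 (Directed region growing).** *Let $D$ be a directed metric, and let $\gamma$ be the maximum of $\sum_i\alpha_i\omega(\varphi_i-\bar\varphi)$ over $D$-Lipschitz vectors $\varphi$. If $\gamma\le1/36$, or if $D\le1$, then*

$$\sum_{i,j}\alpha_i\alpha_j\,\omega(D_{ij})\le196L^2\gamma. \tag{19}$$

*If $D\le1$, then $\gamma$ is the largest variance of a $D$-Lipschitz vector.*

*Proof.* When $D\le1$, Lipschitz vectors have oscillation at most one, which proves the last assertion. In that case (19) is trivial if $\gamma>1/36$.

For each $r$, the vectors $(D_{rj})_j$ and $(-D_{jr})_j$ are Lipschitz. Hence $\gamma=0$ forces $D=0$. We may assume $0<\gamma\le1/36$. Put $t=6\sqrt\gamma\le1$.

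We claim that for some $r$, both $\{j:D_{rj}\le Lt\}$ and $\{j:D_{jr}\le Lt\}$ have weight greater than $1/2$. Suppose not. Transposing $D$ does not change $\gamma$, so we may assume that

$$U=\{r:\alpha(\{j:D_{rj}\le Lt\})\le1/2\}$$

has weight at least $1/2$. For $A\subseteq N$, write $A^+=\{j:D_{ij}\le t\text{ for some }i\in A\}$. Starting from $A=\emptyset$, we enlarge $A$ while maintaining $\alpha(A^+)\le2\alpha(A)$.

As long as $\alpha(A^+)<1/4$, choose $r\in U\setminus A^+$ with $\alpha_r>1/(4n)$, and put $B_k=\{j:D_{rj}\le kt\}$. Since $2^L\alpha_r>1$, some $k\in\{0,\dots,L-1\}$ satisfies

$$\alpha(B_{k+1}\setminus A^+)\le2\alpha(B_k\setminus A^+).$$

Replace $A$ by $A\cup B_k$. The invariant is preserved because $(A\cup B_k)^+\subseteq A^+\cup B_{k+1}$. The weight of $A^+$ increases by at most $\alpha(B_L)\le1/2$.

Each step adds a point to $A$, so the process stops. At that time $1/4\le\alpha(A^+)<3/4$ and $\alpha(A)\ge1/8$. The Lipschitz vector $\varphi_j=\min\{t,\min_{i\in A}D_{ij}\}$ has values in $[0,1]$, vanishes on $A$, and equals $t$ outside $A^+$. Therefore

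$$\gamma\ge\operatorname{Var}\varphi\ge\alpha(A)\,\alpha(N\setminus A^+)\,t^2\ge t^2/32>\gamma.$$

This contradiction proves the claim.

Take $r$ as in the claim and $\varphi_j=D_{rj}$. If $\bar\varphi>Lt$, then $\omega(\bar\varphi-Lt)\le2\gamma<1$. In all cases, therefore, $\bar\varphi\le Lt+\sqrt{2\gamma}$. On $\mathbb R_+$, the function $\sqrt\omega$ is increasing, subadditive and at most the identity. Minkowski's inequality gives

$$\Big(\sum_j\alpha_j\omega(D_{rj})\Big)^{1/2}\le\sqrt\gamma+\bar\varphi\le(6L+3)\sqrt\gamma\le7L\sqrt\gamma.$$

The same bound holds for $(D_{ir})_i$. Since $D_{ij}\le D_{ir}+D_{rj}$, a second application of Minkowski's inequality proves (19). □

### 2.5. From Lipschitz vectors to decompositions

We keep the normalization (14).

**Lemma 2.5 (A common remainder).** *For each $p$ in a finite set of scales, let $\varphi^p$ be $D^p$-Lipschitz. Suppose $\Lambda\ge4$ and*

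$$\sum_pp(\varphi^p_j-\varphi^p_i)\le\Lambda d_{ji}\qquad\text{for all }i,j. \tag{20}$$

*Then $G(x)\ge\frac1{18\Lambda}\sum_pp\operatorname{Var}\varphi^p$.*

*Proof.* Translate each $\varphi^p$ so that its values lie in $[0,1]$. Define

$$y^p=\frac{p}{2\Lambda}(\mathbf 1+\varphi^p),\qquad y^0=\mathbf 1-\sum_py^p.$$

We have $y^p\in W$, because $1+\varphi^p_j\le(1+d_{ij})(1+\varphi^p_i)$. The scales sum to at most $2$, so every coordinate of $y^0$ is at least $1/2$. By (20),

$$y^0_i-y^0_j\le d_{ji}/2\le d_{ji}y^0_j.$$

Hence $y^0\in W$ as well.

We use a weak form of the Cartwright–Field inequality [17]. If $v\in[1,2]^n$, Taylor's formula gives $\log v_i\le\log\bar v+(v_i-\bar v)/\bar v-(v_i-\bar v)^2/8$. Since $\bar v\ge1$ and $\operatorname{Var}v\le1/4$,

$$F(v)\le\bar v\,e^{-\operatorname{Var}v/8}\le\bar v-\operatorname{Var}v/9.$$

Apply this to each $\mathbf 1+\varphi^p$, and bound $F(y^0)$ by the mean of $y^0$. The means of all summands add up to one, so (8) gives

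$$g(\mathbf 1)\le1-\frac1{18\Lambda}\sum_pp\operatorname{Var}\varphi^p.$$

Finally, $G(x)=-\log g(\mathbf 1)\ge1-g(\mathbf 1)$. □

## 3. Results

### 3.1. The pointwise bound

**Theorem 3.1 (Shortest-path estimate of the envelope).** *Let $W$ be a ratio cone, $a\in\mathbb R^n_{++}$ and $x\in W\setminus\{0\}$. Put $c_0=14112$ and $\Lambda=2\log_2(4n^2\kappa)+5$. Then $S_p\le c_0L^2G(x)$ for every scale $p$, and*

$$\frac{S}{c_0L^2\Lambda}\le G(x)\le\hat G(x)\le4(1+\Delta)S. \tag{21}$$

*Proof.* The upper bound is Lemma 2.3. For a single scale, Lemma 2.4 gives a $D^p$-Lipschitz vector with $p\operatorname{Var}\varphi^p\ge S_p/(196L^2)$. By (15), it satisfies (20) with constant $4$. Lemma 2.5 then gives $S_p\le72\cdot196\,L^2G(x)=c_0L^2G(x)$.

To use all scales together, we must keep them from all drawing on the same slack $d_{ji}$. Let $v=\max_pS_p$. The maximum exists because $S_p\le p$, and we may assume $v>0$. Call an arc $(i,j)$ *short at scale $p$* if

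$$d_{ji}\le\frac{\sqrt{vp}}{4n^2}.$$

Give the short arcs length zero, keep the other lengths (15), and let $\tilde D^p\le D^p$ be the resulting shortest-path metric. Define $\tilde S$ from the metrics $\tilde D^p$ as in (16).

*The contraction loses little.* A shortest path can be chosen to use each arc at most once. Thus $D^p_{ij}\le\tilde D^p_{ij}+e_p$, where $e_p$ is the sum of $d_{lk}/p$ over the arcs $(k,l)$ that are short at scale $p$. For a fixed arc, the numbers $d_{lk}^2/p$ over the scales at which it is short form a geometric progression of ratio $2$, with every term at most $v/(16n^4)$. Their sum is at most $v/(8n^4)$. By Minkowski's inequality,

$$\sqrt S-\sqrt{\tilde S}\le\Big(\sum_ppe_p^2\Big)^{1/2}\le n^2\sqrt{\frac{v}{8n^4}}\le\frac{\sqrt S}{2}.$$

Hence $\tilde S\ge S/4$. Applying Lemma 2.4 to each $\tilde D^p$ gives $\tilde D^p$-Lipschitz vectors with

$$\sum_pp\operatorname{Var}\varphi^p\ge\frac{S}{784L^2}. \tag{22}$$

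*Each slack is used on few scales.* Fix $(i,j)$. If the arc is short at scale $p$, then $\varphi^p_j-\varphi^p_i\le0$. This covers every scale when $d_{ji}=0$, so assume $d_{ji}>0$. From $p\alpha_i\alpha_j(D^p_{ij})^2\le v$ and (15), we obtain

$$p(\varphi^p_j-\varphi^p_i)\le pD^p_{ij}\le\min\{d_{ji},\ \kappa\sqrt{vp}\}.$$

The scales with $\kappa\sqrt{vp}\le d_{ji}$ contribute at most $d_{ji}/(1-2^{-1/2})\le4d_{ji}$ in total. Every other scale at which the arc is not short satisfies

$$d_{ji}/\kappa<\sqrt{vp}<4n^2d_{ji}.$$

There are at most $2\log_2(4n^2\kappa)+1$ such scales, and each contributes at most $d_{ji}$.

Thus (20) holds with the stated $\Lambda$ for every finite set of scales. Apply Lemma 2.5, let the set increase to all scales, and use (22). Since $18\cdot784=c_0$, this proves (21). □

*Proof of Theorem 1.1.* Since $\kappa\ge n$, we have $\Lambda=O(\log\kappa)$. Theorem 3.1 gives

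$$\hat G(x)\le O\big((1+\Delta)\log^2n\log\kappa\big)\,G(x). \tag{23}$$

For the other term of the minimum in (5), put $p_0=\varepsilon/(16(1+\Delta))$. The scales $p\le p_0$ contribute at most $2p_0$ to $S$. There are $O(\log((1+\Delta)/\varepsilon))$ other scales, and each contributes at most $c_0L^2G(x)$. Lemma 2.3 now gives

$$\hat G(x)\le O\Big((1+\Delta)\log^2n\log\frac{1+\Delta}{\varepsilon}\Big)G(x)+\frac\varepsilon2.$$

Combine the two estimates with Lemma 2.2. □

### 3.2. The largest error

*Proof of Theorem 1.2.* The last two inequalities in (7) follow from Lemmas 2.2 and 2.3. For the first, normalize any nonzero point of $W$ to $\mathbf 1$ as in (14). Let $\gamma$ be the quantity of Lemma 2.4 for $D=d$, and let $\varphi$ attain it with $\bar\varphi=0$. Both $\mathbf 1$ and $e^\varphi$ lie in $W$ and have $F$-value one. By (8),

$$\sup G\ge G(\mathbf 1+e^\varphi)\ge\sum_i\alpha_i\log\cosh(\varphi_i/2)\ge\gamma/9. \tag{24}$$

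Here $\log\cosh(t/2)\ge\omega(t)/9$ follows from the case $t=1$, because $\log\cosh(t/2)/t^2$ decreases and $\log\cosh(t/2)/t$ increases for $t>0$.

If $\gamma\le1/36$, subadditivity of $\sqrt\omega$ and Lemma 2.4 give

$$M\le4\sum_{i,j}\alpha_i\alpha_j\omega(d_{ij})\le784L^2\gamma\le7056L^2\sup G.$$

If $\gamma>1/36$, then $\sup G>1/324$. The vectors $y^i=(e^{-d_{ji}})_{j\in N}$ belong to $W$. Put $x'=\sum_iy^i/F(y^i)$. Then $g(x')\le n$ and $\log x'_i\ge\sum_j\alpha_jd_{ji}$, so

$$G(x')\ge\sum_{i,j}\alpha_i\alpha_jd_{ji}-\log n\ge M/2-\log n.$$

Thus $M\le(2+648\log n)\sup G$. This proves (7). Sharpness is shown in Example 3.3. □

### 3.3. The bounded monomial

By Lemma 2.1, the lower envelope of $f$ over $T$ is $\operatorname{vex}_Tf=\psi\circ g$ on $\operatorname{conv}T$. We take $C$ in (5) large enough that $K\ge1$.

**Corollary 3.2 (Additive gaps under value bounds).** *Under the assumptions of Theorem 1.1, and for $0\le\ell<u<\infty$, the function $\psi\circ g_\varepsilon$ is a convex underestimator of $f$ on $T$. For all $x\in T$,*

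$$f(x)-\psi(g_\varepsilon(x))\le K\big(f(x)-\operatorname{vex}_Tf(x)\big)+\max\{1,\beta\}\,\varepsilon f(x).$$

*Proof.* Convexity and validity hold because $\psi$ is convex and nondecreasing. For $s,\delta\ge0$,

$$1-e^{-Ks-\delta}\le K(1-e^{-s})+\delta. \tag{25}$$

Assume $x\ne0$. If $\beta\ge1$, then

$$f-\psi(g_\varepsilon)=\min\{f-\ell,\ f(1-e^{-\beta G_\varepsilon})\}.$$

If $\beta<1$ and $\sigma$ is the slope of the secant defining $\psi$, then

$$f-\psi(g_\varepsilon)=f-\psi(F)+\sigma\min\{F-\underline v,\ F(1-e^{-G_\varepsilon})\},$$

where $\sigma F\le\psi(F)\le f$. The same identities hold for $g$ and $G$. Apply (5) and (25). □

### 3.4. Sharpness and computational limits

**Example 3.3 (Expander cones).** Take a family of connected $3$-regular expanders [18] and uniform $\alpha$. For a graph in the family, let $t$ be the reciprocal of its diameter, and impose $e^{-t}\le y_j/y_i\le e^t$ on every edge. At $x=\mathbf 1$, the metric $d$ is $t$ times the graph distance, so $d\le1$ and $\Delta=2$.

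For nonzero $y\in W$, put $\varphi=\log y$. The spectral gap gives $\operatorname{Var}\varphi\le C_1t^2$ with $C_1$ independent of $n$. Since $|\varphi_i-\bar\varphi|\le1$ and $e^s\le1+s+s^2$ for $|s|\le1$, we have $\bar y\le(1+C_1t^2)F(y)$. The linear function $\bar y/(1+C_1t^2)$ therefore underestimates $F$ on $W$. As $\bar y\ge F(y)$, it follows that $\sup G\le C_1t^2$.

Now fix $r$ and put $y_j=(1+d_{rj})/3$. Both $y$ and $\mathbf 1-y$ lie in $W$, so $H_{ri}(\tau;\mathbf 1)\ge(1+d_{ri}-\tau)/3$. Integrating over $[1,1+d_{ri}]$ gives $-h_{ri}(\mathbf 1)\ge d_{ri}^2/24$. At least half of the vertices have graph distance $\Omega(\log n)$ from $r$, whatever $r$ is. Hence $\hat G(\mathbf 1)=\Omega(t^2\log^2n)$. Both $M$ and $G_\varepsilon(\mathbf 1)$ are at least $\hat G(\mathbf 1)$, which proves the sharpness assertion of Theorem 1.2.

We next consider arbitrary formulations. A *$K$-scheme* is an algorithm that takes rational data $W,a,\varepsilon$ and runs in time polynomial in the input length and $1/\varepsilon$. It returns a linear extended formulation of the epigraph of a convex function $g'$ on $W$ satisfying $Fe^{-KG-\varepsilon}\le g'\le F$ on $W\setminus\{0\}$. Theorem 1.1 provides such a scheme. By (25), every $K$-scheme satisfies

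$$F-g\le F-g'\le K(F-g)+\varepsilon F. \tag{26}$$

We use two published hardness results.

**(A)** Assume the Small-Set Expansion Hypothesis. For every constant $\Gamma$ there is $\zeta>0$ such that the following cases are NP-hard to distinguish. The input is a graph with edge weights $c_e\ge0$ and a probability measure $\mu$ on its vertices.

- Some vertex set $U$ has $\mu(U)=1/2$ and cut weight $c(\partial U)\le\zeta$.
- Every vertex set $U$ satisfies $\mu(U)(1-\mu(U))\le(1+c(\partial U)/\zeta)/\Gamma$.

This is the two-part case of the main theorem of Raghavendra, Steurer and Tulsiani [19]. With noise and error parameters both equal to a small $\zeta$, their Gaussian soundness bound gives $c(\partial U)\ge\Omega(\sqrt\zeta)\,\mu(U)(1-\mu(U))-\zeta$.

**(B)** Assume the Exponential Time Hypothesis. Manurangsi [20] proved that, for some constant $c>0$ and $\delta=\nu^{-1/(\log\log\nu)^c}$, no polynomial-time algorithm distinguishes the following cases. The input is a graph on $\nu$ vertices and an integer $k$.

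- The graph has a $k$-clique.
- Every set of $k$ vertices spans at most $\delta\binom k2$ edges.

**Theorem 3.4 (Dependence on $n$ and $\Delta$ is necessary).**

1. *If the Small-Set Expansion Hypothesis holds and $\mathrm P\ne\mathrm{NP}$, there is no $K$-scheme with constant $K$, even for cones with $\Delta\le\log4$.*
2. *If the Exponential Time Hypothesis holds, there is no $K$-scheme for all ratio cones with $K=(\log n)^{O(1)}$, even when $\kappa\le n^{O(1)}$.*

*Proof.* Given a graph $(V,E)$ and $b>1$, consider the cone with coordinates indexed by $\{0\}\cup V\cup E$ and constraints

$$y_0/b\le y_s\le y_0\quad(s\in V\cup E),\qquad y_v\le y_e\quad(v\in e\in E).$$

Write a point with $x_0=1$ as $x_s=1-(1-1/b)\pi_s$. The feasible vectors $\pi$ form an order polytope [21]. Its vertices are the indicators of sets $U\cup Z$, where $U\subseteq V$ and $Z$ is a subset of the edge set $E(U)$ spanned by $U$. Therefore $g(x)$ is the least expected value of $F$ over random pairs $(U,Z)$ with inclusion probabilities $\pi$.

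We first allow some $\alpha_s$ to vanish and remove this convention at the end.

*Part 1.* Take $b=2$, so that $\Delta\le\log4$, and let $\alpha=\mu$ on $V$. Let $X$ be the polytope of feasible points with

$$x_0=1,\qquad\pi_v=\tfrac12\quad(v\in V),\qquad\sum_ec_e(1-2\pi_e)\le\zeta.$$

On $X$ we have $F=3/4$, and $3/4-g$ is the largest value of $\mathbb E\,\chi(\mu(U))$, where $\chi(s)=1-s/2-2^{-s}$. Since $\chi(0)=\chi(1)=0$ and $\chi''\ge-1/2$ on $[0,1]$, we have $\chi(s)\le s(1-s)/4$ there.

In the first case of (A), choose the given set or its complement with equal probability, and take $Z=E(U)$. This gives a point of $X$ with $3/4-g\ge\chi(1/2)>1/25$.

In the second case, an edge $e$ is cut with probability at most $1-2\pi_e$. Thus $\mathbb E\,c(\partial U)\le\zeta$, and $3/4-g\le1/(2\Gamma)$ throughout $X$.

Take $\Gamma=50K$ and $\varepsilon=1/100$. By (26), the linear program $\max_X(3/4-g')$ has value above $1/25$ in the first case and at most $1/50$ in the second.

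*Part 2.* Assume $k\ge2$ and $m=|E|\ge1$. Put $\bar k=\binom k2$, $b=2^{m\nu^2}$ and $\alpha_e=1/(m\nu^2\bar k)$ for $e\in E$. Give the remaining weight to coordinate $0$. At the vertex corresponding to $(U,Z)$, the value of $F$ is $2^{-|Z|/\bar k}$.

Let $X$ consist of the feasible points with $x_0=1$ and $\sum_{v\in V}\pi_v\le1/2$. On $X$, every $x_e$ is at least $1/2$, so $1-\nu^{-2}\le F\le1$.

If there is a $k$-clique, choose it with all its edges with probability $1/(2k)$, and choose the empty set otherwise. This gives a point of $X$ with $1-g\ge1/(4k)$.

In the second case of (B), averaging over $k$-subsets gives $|E(U)|/\bar k\le2\delta|U|^2/k^2$ when $|U|\ge k$. When $|U|<k$, we have $|E(U)|/\bar k\le\min\{\delta,|U|^2/k^2\}$. In both cases,

$$1-2^{-|Z|/\bar k}\le\min\{1,|E(U)|/\bar k\}\le2\sqrt\delta\,|U|/k.$$

Hence $1-g\le\sqrt\delta/k$ on $X$.

Take $\varepsilon=\nu^{-2}$. By (26), the linear program $\max_X(1-g')$ has value at least $1/(4k)$ in the first case and at most $K\sqrt\delta/k+2\nu^{-2}$ in the second. Since $k\le\nu$ and $K\sqrt\delta\to0$, it distinguishes the cases for large $\nu$.

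*Positive exponents.* Replace $\alpha$ by $(1-\xi)\alpha+\xi\mathbf 1/n$. Any two coordinates of a nonzero point in the cone differ by a factor of at most $b$. Thus $F$ changes by a factor between $b^{-\xi}$ and $b^\xi$, and by (8) so does $g$. With $\xi=1/(n^3\log_2b)$, the bounds above change by $O(Kn^{-3})$. Both distinctions survive for large instances, and $\kappa\le n/\xi=n^{O(1)}$. □

## 4. Discussion

### 4.1. Branching and variable bounds

Theorem 1.2 gives a test for a branching node that needs only its ratio bounds. The number $M$ bounds the error of the relaxation, up to $\varepsilon$. Every convex underestimator on that node has error $\Omega(M/\log^2n)$ somewhere. In particular, if exact envelopes have error at most $\theta$ on every cone of a partition into ratio cones, the linear programs have error $O(\theta\log^2n)+\varepsilon$ on the same partition.

The results also cover monomials with $\beta<1$ on boxes with positive lower bounds, intersected with arbitrary ratio constraints. Introduce a coordinate $x_0$ with exponent $1-\beta$, and write the variable bounds as bounds on $x_i/x_0$. The convex envelope of $f$ on the original polytope is then $g(1,x)$.

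### 4.2. Limitations and implications

The guarantee compares errors. It does not approximate the envelope itself to arbitrary precision, which Theorem 3.4 conditionally excludes. The constants from the proofs are large, and we have not tested the formulation numerically.

For bounded $\Delta$ and equal exponents, the worst pointwise ratio $\hat G/G$ lies between the orders $\log^2n$ and $\log^3n$. We have not determined it. Theorem 3.4 also leaves room for other relaxations with smaller factors. Negative exponents, sums of monomials, and variable bounds with $\beta>1$ are not covered.

## 5. Conclusion

One two-variable cone gives a flat lower envelope in dimension at least three. When enough cones are intersected to bound every ratio, the envelope becomes informative but, under standard hypotheses, hard to reproduce. For positive exponents, a linear program built from two-point splits comes within the factor (5) of its error at every point, and within $O(\log^2n)$ of its largest error, up to a prescribed additive tolerance.

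## Notations

| Symbol | Meaning |
|---|---|
| $\beta$; $\alpha$; $\kappa$ | Degree; normalized exponents; $1/\min_i\alpha_i$ |
| $W$; $w_{ij}$; $\Delta$ | Ratio cone; logarithmic ratio widths; their maximum |
| $F$; $g$; $G$ | Degree-one monomial; its convex envelope; its error |
| $\hat g$; $g_\varepsilon$ | Split relaxation; its linear discretization |
| $d$; $D^p$ | Logarithmic slacks; directed metric at scale $p$ |
| $S$; $M$ | Pointwise and worst-case error estimates |

## References

1. Belotti P. Convex envelopes of bounded monomials on two-variable cones. *Math Program.* 2025;211:93–123.
2. Yang Y, Zhang Y. Flat lower envelopes solve bounded monomial convexification on two-variable cones. *Int J Optim Control Theor Appl.* 2026;16(4):1404–1420.
3. Falk JE, Hoffman KR. A successive underestimation method for concave minimization problems. *Math Oper Res.* 1976;1:251–259.
4. Anstreicher KM, Burer S, Park K. Convex hull representations for bounded products of variables. *J Glob Optim.* 2021;80:757–778.
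5. Tawarmalani M, Richard J-PP, Xiong C. Explicit convex and concave envelopes through polyhedral subdivisions. *Math Program.* 2013;138:531–577.
6. Lee J, Skipper D, Speakman E. On the convex hull of the graph of a simple monomial. arXiv:2605.01493; 2026.
7. Luedtke J, Namazifar M, Linderoth J. Some results on the strength of relaxations of multilinear functions. *Math Program.* 2012;136:325–351.
8. Boland N, Dey SS, Kalinowski T, Molinaro M, Rigterink F. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Math Program.* 2017;162:523–535.
9. Adams W, Gupte A, Xu Y. Error bounds for monomial convexification in polynomial optimization. *Math Program.* 2019;175:355–393.
10. Ryoo HS, Sahinidis NV. Analysis of bounds for multilinear functions. *J Glob Optim.* 2001;19:403–424.
11. Balas E. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl Math.* 1998;89:3–44.
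12. Leighton T, Rao S. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J ACM.* 1999;46:787–832.
13. Rabinovich Y. On average distortion of embedding metrics into the line. *Discrete Comput Geom.* 2008;39:720–733.
14. Alon N, Boppana R, Spencer J. An asymptotic isoperimetric inequality. *Geom Funct Anal.* 1998;8:411–436.
15. Bartal Y. Probabilistic approximation of metric spaces and its algorithmic applications. In: *Proc. FOCS*; 1996:184–193.
16. Linial N, London E, Rabinovich Y. The geometry of graphs and some of its algorithmic applications. *Combinatorica.* 1995;15:215–245.
17. Cartwright DI, Field MJ. A refinement of the arithmetic mean-geometric mean inequality. *Proc Amer Math Soc.* 1978;71:36–38.
18. Hoory S, Linial N, Wigderson A. Expander graphs and their applications. *Bull Amer Math Soc.* 2006;43:439–561.
19. Raghavendra P, Steurer D, Tulsiani M. Reductions between expansion problems. In: *Proc. CCC*; 2012:64–73.
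20. Manurangsi P. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In: *Proc. STOC*; 2017:954–961.
21. Stanley RP. Two poset polytopes. *Discrete Comput Geom.* 1986;1:9–23.
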